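# The Exact Polynomial-Time Approximation Ratio of FPOMC for Subset Selection with General Cost Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

FPOMC is an evolutionary algorithm for maximizing a monotone objective under a monotone cost constraint whose budget may change. If the objective has submodularity ratio $\alpha>0$ and every item is affordable, FPOMC is known to reach the ratio $(\alpha/2)(1-e^{-\alpha})$ in polynomial expected time, against the standard reduced-budget benchmark. We determine how far this guarantee can be improved. In the same setting, the exact polynomial-time ratio of FPOMC is $1-e^{-\alpha\beta}$, where $e^{\alpha\beta}-1=\alpha^2(1-\beta)$. For submodular objectives this is about $0.3578$. The matching lower bound uses a submodular cost and holds for $2^{n^{\Omega(1)}}$ iterations. For linear costs we locate the ratio within 10%. It is at most $0.382$ for submodular objectives and is asymptotic to $\alpha^2$ as $\alpha\to0$, in both cases below the guarantee of the generalized greedy algorithm. Finally, a small budget decrease that leaves one unaffordable item in the ground set can take FPOMC from an optimal solution to ratio $n^{-\Omega(1)}$ for $2^{n^{\Omega(1)}}$ iterations.

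## 1 Introduction

Given a ground set $V$ of $n$ items, monotone set functions $f$ and $c$, and a budget $B$, subset selection with cost constraints asks for

$$\arg\max_{X\subseteq V} f(X)\quad\text{s.t.}\quad c(X)\le B. \tag{1}$$

Several algorithms share the guarantee $(\alpha/2)(1-e^{-\alpha})$, where $\alpha$ is the submodularity ratio of $f$. It is measured against the optimum for a reduced budget, which is the true optimum when $c$ is linear and evaluated exactly. These algorithms include the generalized greedy algorithm [Zhang and Vorobeychik, 2016; Qian *et al.*, 2017], POMC [Qian *et al.*, 2017] and EAMC [Bian *et al.*, 2020].

When $B$ changes over time, the adaptive version of the greedy algorithm loses the guarantee, while POMC keeps it without a polynomial time bound [Roostapour *et al.*, 2019]. Bian *et al.* [2021] therefore designed FPOMC, which adds greedy selection and a greedy local search to POMC. It reaches the same ratio in polynomial expected time.

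For submodular objectives and linear costs, the shared guarantee $0.316$ has proved pessimistic. The generalized greedy algorithm achieves $0.427$ [Feldman *et al.*, 2023], and a recent preprint gives its exact ratio as about $0.42944$ [Baliga *et al.*, 2026]. POMC achieves $1/2$ [Liu and Qian, 2025], as does the evolutionary algorithm of Zhu *et al.* [2024]. For FPOMC we know of neither a better guarantee nor a lower bound, although Liu and Qian [2024] observed that it can perform poorly in experiments.

We settle the question for FPOMC in the general setting in which it was proposed. For $\alpha\in(0,1]$, define $\beta_\alpha\in(0,1)$, $\theta_\alpha$ and $\bar\theta_\alpha\in(0,\alpha)$ by

$$e^{\alpha\beta_\alpha}-1=\alpha^2(1-\beta_\alpha),\qquad \theta_\alpha=1-e^{-\alpha\beta_\alpha},\qquad \bar\theta_\alpha=\alpha(1-\bar\theta_\alpha)(\alpha-\bar\theta_\alpha). \tag{2}$$

Under the assumptions of Bian *et al.* [2021], recalled in Section 2, FPOMC reaches the ratio $\theta_\alpha$ within their time bound (Theorem 2). There are submodular costs on which it needs more than $2^{n^{1/72}}$ iterations to exceed $\theta_\alpha$ by a constant (Theorem 3). With linear costs the same holds for $\bar\theta_\alpha<1.1\,\theta_\alpha$ (Theorem 4). In particular, on submodular knapsack instances the polynomial-time ratio of FPOMC is worse than that of the greedy algorithm from which it borrows.

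| $\alpha$ | Previous guarantee | Exact ratio $\theta_\alpha$, general costs | Ceiling $\bar\theta_\alpha$, linear costs |
|---|---|---|---|
| 1 | 0.3161 | 0.3578 | 0.3820 |
| 0.5 | 0.0984 | 0.1461 | 0.1492 |
| 0.1 | 0.004758 | 0.009013 | 0.009016 |

We also show that the guarantee for budget decreases does not extend to decreases that make an item unaffordable, even for a submodular objective and a linear cost (Theorem 5).

The constant $\theta_1$ is the one that Wolsey [1982] obtained for a greedy algorithm. Theorem 2 combines his balancing argument with the progress argument of Bian *et al.* [2021]. Our main contribution is the lower bounds. They draw on two known effects: an item that does not fit can obstruct a density rule [Khuller *et al.*, 1999], and a very large Pareto front can slow down uniform selection [Horoba and Neumann, 2008]. FPOMC was designed to withstand the second effect, so the instances must also mislead its greedy selection at every subset size where it could make progress.

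## 2 Subset Selection with Cost Constraints

We write $X+v=X\cup\{v\}$ and $f(v\mid X)=f(X+v)-f(X)$, and assume $n\ge2$. Objectives and costs are monotone and vanish on $\emptyset$.

**Definition 1** (Submodularity Ratio). *The submodularity ratio $\alpha_f$ is the largest $\alpha\in[0,1]$ such that $f(v\mid X)\ge\alpha f(v\mid Y)$ for all $X\subseteq Y$ and $v\notin Y$.*

Algorithms see an approximation $\hat c$ with $c\le\hat c\le\psi(n)c$. We call $X$ *feasible* if $\hat c(X)\le B$. The following assumption is that of Bian *et al.* [2021].

**Assumption 1.** *Every single item is feasible, and $\hat c(v\mid X)>0$ whenever $v\notin X$.*

Let $K_B=\max\{|X|:c(X)\le B\}$, and let $\kappa_c=1-\min_v c(v\mid V\setminus\{v\})/c(\{v\})$ be the curvature of $c$. Ratios are measured against the benchmark of the earlier work,

$$F=\max\left\{f(X): c(X)\le B\cdot\frac{\alpha_{\hat c}\,(1+\alpha_c^2(K_B-1)(1-\kappa_c))}{\psi(n)K_B}\right\}. \tag{3}$$

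All our hard instances have $\hat c=c$ and $\psi(n)=1$. In that case the budget in Eq. (3) equals $B$ for linear $c$, and is at least $(1-\kappa_c)B$ for submodular $c$.

For $X\ne V$, let $\rho(X)=\max_{v\notin X}f(v\mid X)/\hat c(v\mid X)$.

**Lemma 1.** [Qian *et al.*, 2017] *Under Assumption 1, $\rho(X)\ge\alpha_f(F-f(X))/B$ for every $X\neq V$.*

The next lemma compares the constants of Eq. (2).

**Lemma 2.** *For $\alpha\in(0,1]$, we have $(\alpha/2)(1-e^{-\alpha})<\theta_\alpha\le\bar\theta_\alpha<0.39\alpha$ and $\bar\theta_\alpha<1.1\,\theta_\alpha$. Both $\theta_\alpha$ and $\bar\theta_\alpha$ are $(1-O(\alpha))\alpha^2$.*

*Proof.* Write $\theta=\theta_\alpha$ and $\beta=\beta_\alpha$. Eq. (2) gives

$$\theta=\alpha^2(1-\theta)(1-\beta). \tag{4}$$

Hence $1-e^{-\alpha}=1-(1-\theta)e^{-\alpha(1-\beta)}<\theta+\theta/\alpha\le2\theta/\alpha$.

The function $\varphi(x)=x-\alpha(1-x)(\alpha-x)$ increases on $[0,\alpha]$, vanishes at $\bar\theta_\alpha$, and is positive at $0.39\alpha$. By Eq. (4),

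$$-\varphi(\theta)=\alpha(1-\theta)\left(\ln\tfrac1{1-\theta}-\theta\right)\in[0,\alpha\theta^2/2].$$

Since $\varphi'\ge1+\alpha$ on $[0,\alpha/2]$, we get $\theta\le\bar\theta_\alpha\le\theta(1+\theta/4)<1.1\,\theta$. The last claim follows from Eq. (4), $\bar\theta_\alpha\le\alpha^2$ and $\beta\le\alpha$. □

## 3 Previous Algorithms

### 3.1 The Generalized Greedy Algorithm

This algorithm repeatedly examines the remaining item of largest marginal density and adds it if it fits. It returns the better of the final set and the best single item. For linear costs and $\alpha_f=1$, its ratio is at least $0.427$ [Feldman *et al.*, 2023]. We include a routine estimate for comparison at small $\alpha_f$.

**Proposition 1.** *For a linear cost $c=\hat c$ satisfying Assumption 1, the generalized greedy algorithm has ratio at least $\alpha_f/4$.*

*Proof.* Let $\alpha=\alpha_f>0$, let $O$ be optimal, and let $O'$ consist of its items of cost at most $B/2$. While the greedy set $X$ costs at most $B/2$, no item of $O'$ is discarded. During this period each added item has density at least $\alpha(f(O')-f(X))/B$. The final set contains $O'$ or costs more than $B/2$, so its value is at least $(1-e^{-\alpha/2})f(O')\ge\alpha f(O')/3$. As $|O\setminus O'|\le1$, we also have $f(O)\le f(O')+\max_vf(\{v\})/\alpha$. The claim follows. □

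### 3.2 The FPOMC Algorithm

A set $X$ *weakly dominates* $Y$ if $f(X)\ge f(Y)$ and $\hat c(X)\le\hat c(Y)$. It *dominates* $Y$ if in addition one inequality is strict.

For each size $i$, FPOMC keeps a subpopulation $P_i$ and possibly a *reference point* $Z_i$. Initially $P_0=\{\emptyset\}$, $Z_0=\emptyset$, and nothing else is stored. Sets are scored by

$$h_Z(X)=\begin{cases}\dfrac{f(X)-f(Z)}{\hat c(X)-\hat c(Z)}&\text{if }\hat c(X)>\hat c(Z),\\[2mm] C\,(f(X)-f(Z))+\hat c(Z)-\hat c(X)&\text{otherwise,}\end{cases} \tag{5}$$

where $C$ is sufficiently large for the instance. The local search $\mathrm{LS}(X)$ adds to $X$ an item attaining $\rho(X)$, whether or not that item fits, and $\mathrm{LS}(V)=V$. The *reference below $i$* is the defined $Z_k$ with the largest $k<i$. One iteration has four steps.

1. **Selection.** Choose a nonempty $P_i$ uniformly. If $i=0$, the parent is $\emptyset$. Otherwise let $Z$ be the reference below $i$, and let $S$ be the set of maximizers of $h_Z$ in $P_i$. With probability $1/2$, or always if $S=P_i$, take the parent from $S$: it is $Z_i$ if $Z_i\in S$, and a uniform member if not. In the remaining case take it uniformly from $P_i\setminus S$.
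2. **Mutation.** Flip the membership of each item independently with probability $1/n$. Call the result $X$ and let $j=|X|$.
3. **Insertion.** If $X$ is empty, infeasible or dominated by a member of $P_j$, end the iteration. Otherwise $X$ enters $P_j$ and replaces the members that it weakly dominates.
4. **Reference update.** If $Z_j$ is undefined, set $Z_j=X$. Otherwise let $Z$ be the reference below $j$. If $h_Z(X)\ge\max\{h_Z(Z_j),\rho(Z)\}$, set $Z_j=X$ and offer $\mathrm{LS}(X)$ for insertion by the rule of step 3.

**Theorem 1.** [Bian *et al.*, 2021] *Under Assumption 1, FPOMC finds a feasible set of value at least $(\alpha_f/2)(1-e^{-\alpha_f})F$ with $O(n^2K_B)$ expected evaluations.*

Bian *et al.* [2021] also state that FPOMC needs no further time to have this ratio after a budget decrease. We return to this in Section 5.4.

## 4 The Hard Instances

Our three instances share one design. A good solution needs many *targets*. A *blocker* attracts the local search and makes its output infeasible. *Decoys* attract the greedy selection. *Fillers* form so many incomparable sets that uniform selection rarely picks anything else.

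### 4.1 The Common Part

Fix $\alpha\in(0,1]$. For a large integer $m$, let

$$b=m^3,\qquad n=b^{24},\qquad B=b+\tfrac12,\qquad T=2^m=2^{n^{1/72}}.$$

Items have weights, and $w(X)$ is the total weight of $X$. The ground set consists of:

- a set $G$ of at most $m^2$ targets, each of weight $m$;
- $b^{18}$ decoys, each of weight $m$;
- one blocker $u$;
- in Instance II only, $b^{18}$ *leaders* and $b^{18}$ *stand-ins*;
- fillers in all remaining places, the $j$-th of weight $1+\eta2^{-j}$.

The number $\eta\in(0,1/m)$ is chosen sufficiently small after $m$.

Let $g(X)$ count the targets in $X$, and let $s(X)$ count its targets and decoys. Call $X$ *plain* if it contains only fillers, and *shallow* if $g(X)\le2m$. For a parameter $0<\lambda\le\alpha/b$, define

$$q(X)=\lambda m\cdot\mathbf 1[X\text{ has a decoy}]+\lambda(m-2)\left(\min\{g(X),2m\}+\frac{\max\{g(X)-2m,0\}}{\alpha}\right).$$

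Let $\nu(X)=w(X)-|X|$ for plain $X$, and $\nu(X)=\eta$ otherwise. The objective is

$$f=p+(1-p)q+\nu, \tag{6}$$

where $p$ depends on the instance. It is monotone, takes values in $[0,1]$, and has $\alpha_p\ge\alpha$.

The function $q$ has the same three properties. The function $\nu$ is an additive function truncated at $\eta$, so it is monotone and submodular. Moreover,

$$f(v\mid X)=(1-p(X))\,q(v\mid X)+(1-q(X+v))\,p(v\mid X)+\nu(v\mid X).$$

Each term is nonnegative and grows by a factor of at most $1/\alpha$ when $X$ is enlarged. Thus $f$ is monotone and $\alpha_f\ge\alpha$. In each instance below, if targets are added one by one to $b$ fillers, the $(2m+1)$-th gains exactly $1/\alpha$ times as much as the $2m$-th. Hence $\alpha_f=\alpha$.

Put $\mu=\lambda m/(m-2)$. Every shallow $X$ satisfies $q(X)\le2/m$ and

$$q(X)\le\lambda\,(1+(m-1)s(X)),\quad\text{strictly if }g(X)\ge1, \tag{7}$$

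$$q(X)\le\mu\,(m-1)s(X),\quad\text{strictly if }s(X)\ge1. \tag{8}$$

Equality holds in Eq. (7) when $X$ consists of one decoy and fillers.

Instances I and II use $\lambda=\alpha/b$, a number $\theta\le0.4\alpha$, and a monotone submodular function $\ell:2^V\to[0,\theta]$ that ignores $u$. They set

$$p(X)=\begin{cases}\ell(X)&u\notin X,\\ \theta+\ell(X)/\alpha&u\in X.\end{cases} \tag{9}$$

Then $p\le0.8$ and $p(u\mid X)\in[\theta,\theta/\alpha]$. For $v\ne u$, the gain $p(v\mid X)$ is $\ell(v\mid X)$ or $\ell(v\mid X)/\alpha$. So $p$ has the required properties.

### 4.2 The Three Instances

**Instance I (submodular cost).** Fix $\beta\in(\beta_\alpha,1)$ with $1-e^{-\alpha\beta}<0.4\alpha$. By Lemma 2, any $\beta$ slightly above $\beta_\alpha$ will do. Fix $\varepsilon\in(0,1)$ so small that

$$e^{\alpha\beta}-1>\alpha^2(1-(1-\varepsilon)\beta). \tag{10}$$

Let $r=\lceil\beta b\rceil$, $w(u)=B$, $|G|=m^2-\lceil2m/\varepsilon\rceil$, and

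$$\ell(X)=1-(1-\mu)^{\min\{|X\setminus\{u\}|,\,r\}},\qquad\theta=1-(1-\mu)^r.$$

Thus $\theta\to1-e^{-\alpha\beta}$ as $m\to\infty$. The cost is

$$c(X)=\varepsilon w(X)+(1-\varepsilon)\min\bigl\{B,\;w(X\setminus G)+m\min\{g(X),2m\}\bigr\}.$$

It is submodular, with $c(\{v\})=w(v)$ and $c(v\mid X)\ge\varepsilon w(v)$. Hence $1-\kappa_c\ge\varepsilon$. Since $c(G)\le\varepsilon m|G|+2m^2\le\varepsilon B$, the set $G$ is allowed in Eq. (3), and $F\ge q(G)=1-o(1)$.

**Instance II (linear cost).** Fix $\theta\in(\bar\theta_\alpha,0.4\alpha]$, and let $c=w$ and $|G|=m^2$. Put $a=\lfloor\theta/\mu\rfloor$, so that $a\le0.4b$ and $a/b\to\theta/\alpha$. Leaders have weight $a$, stand-ins have weight $a-2$, and $w(u)=b-a+3$. The blocker therefore fits with neither a leader nor a stand-in.

Let $\ell(X)=\theta$ if $X$ has a leader, $\ell(X)=\theta/2$ if it has a stand-in but no leader, and $\ell(X)=0$ otherwise. Again $F\ge q(G)=1-o(1)$.

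**Instance III (budget decrease).** Let $\alpha=1$, $\lambda=1/(2b)$, $c=w$, $|G|=m^2$, $w(u)=B$ and $p(X)=\mathbf 1[u\in X]$. The new budget is $B'=b+1/4$.

All three instances satisfy Assumption 1 for $B$. They also have the following properties.

- **F1.** A shallow set is feasible exactly when $w(X)\le B$. In that case $c(X)=w(X)$ and $|X|\le b$.
- **F2.** No feasible shallow set weakly dominates a different plain set of the same size. Indeed, non-plain sets cost more. Distinct plain sets have distinct values of $\nu$, and at a fixed size both $f$ and $c$ increase with $\nu$.
- **F3.** The non-plain feasible shallow sets of one size have at most $6(2m+1)\le b$ objective values. On these sets, $p$ takes at most three values and $q$ at most $2(2m+1)$.

## 5 Theoretical Analysis

We first prove the improved guarantee (Theorem 2). We then give three conditions under which FPOMC stores only shallow sets (Lemma 4). Checking them for the three instances yields Theorems 3–5.

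Both directions use the following fact, which appears within the analysis of Bian *et al.* [2021].

**Lemma 3.** *If $h_Z(W)\ge0$ and $W'$ weakly dominates $W$, then $h_Z(W')\ge h_Z(W)$.*

*Proof.* For large $C$, the condition $h_Z(W)\ge0$ means $f(W)\ge f(Z)$. The claim is then immediate if $W$ and $W'$ fall in the same case of Eq. (5). Otherwise $\hat c(W')\le\hat c(Z)<\hat c(W)$. If $f(W')>f(Z)$, the claim holds because $C$ is large. If not, $h_Z(W')\ge0=h_Z(W)$. □

### 5.1 The Improved Guarantee

**Theorem 2.** *Under Assumption 1, if $\alpha_f=\alpha>0$, FPOMC finds a feasible set of value at least $\theta_\alpha F$ with $O(n^2K_B)$ expected evaluations.*

*Proof.* Call a feasible set $X$ *efficient* if $F-f(X)\le e^{-\alpha\hat c(X)/B}F$. We claim that if $Z$ is efficient, $X$ is feasible and $h_Z(X)\ge\rho(Z)$, then $X$ is efficient. We have $f(X)\ge f(Z)$, which settles the case $\hat c(X)\le\hat c(Z)$. Otherwise let $\Delta=(\hat c(X)-\hat c(Z))/B\in(0,1]$. Lemma 1 gives

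$$F-f(X)\le(1-\alpha\Delta)(F-f(Z))\le e^{-\alpha\hat c(X)/B}F.$$

Call an efficient set $X$ *terminal* if $X=V$ or $\mathrm{LS}(X)$ is infeasible. We bound the time until a terminal set is stored.

Level $i$ is *ready* if $Z_{i-1}$ is defined and efficient, and some $W\in P_i$ has $h_{Z_{i-1}}(W)\ge\rho(Z_{i-1})$. Let $J$ be the largest integer such that levels $1,\dots,J$ are ready. Then $J\le K_B$. Each iteration generates any given singleton with probability at least $1/(en(K_B+1))$. By Lemma 3, $J\ge1$ after $O(nK_B)$ expected iterations.

Before a terminal set is stored, $J$ does not decrease. Insertions preserve readiness by Lemma 3. If $Z_j$ is replaced for some $j<J$, its replacement is efficient by the claim. Unless it is terminal, its local search output is inserted or is dominated in $P_{j+1}$. In both cases level $j+1$ stays ready.

With probability $\Omega(1/K_B)$, an iteration selects a maximizer $X$ of $h_{Z_{J-1}}$ in $P_J$ and flips nothing. If $Z_J$ is undefined, this defines it. Otherwise $X$ passes the test in step 4. Indeed, its score is at least $\rho(Z_{J-1})\ge0$. It is also at least the score of $Z_J$, by Lemma 3, because some member of $P_J$ weakly dominates $Z_J$. After this update, $X$ is terminal or $J$ has increased. A terminal set is therefore stored within $O(nK_B+K_B^2)=O(nK_B)$ expected iterations. The best singleton is generated within the same bound.

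Let $X$ be terminal and suppose that $f(X)<\theta_\alpha F$. Then $X\ne V$, and efficiency gives $\hat c(X)<\beta_\alpha B$. Writing $\mathrm{LS}(X)=X+v$, we have $\hat c(v\mid X)>(1-\beta_\alpha)B$. By Lemma 1 and Eq. (4),

$$f(\{v\})\ge\alpha\,\rho(X)\,\hat c(v\mid X)\ge\alpha^2(1-\theta_\alpha)(1-\beta_\alpha)F=\theta_\alpha F.$$

So $X$ or the best singleton has the required value. The best stored value never decreases, and each iteration uses $O(n)$ evaluations. □

### 5.2 When FPOMC Is Trapped

A *marker* is a nonempty feasible set consisting of fillers and at most two other items, drawn from distinct families among the decoys, leaders and stand-ins. Its *type* records its size and these families. There are at most $7b$ types, and feasibility does not depend on the choice of items within a type.

Let $\mathcal Z$ be a family of feasible shallow sets that includes all feasible plain sets. Call $(Z,X)$ a *pair* if $Z\in\mathcal Z$, the set $X$ is feasible and shallow, and either $|X|=|Z|+1$, or $|X|>|Z|$ and both sets are plain.

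**Definition 2** (Trap). *An instance of Section 4 is a trap if, for some such $\mathcal Z$, every pair $(Z,X)$ satisfies the following.*

- **T1.** *If $h_Z(X)\ge\rho(Z)$, then $X\in\mathcal Z$ and $\mathrm{LS}(X)$ is plain or infeasible.*
- **T2.** *If $X$ is not plain, then $h_Z(X)\ne h_Z(Y)$ for every plain $Y$ of the same size.*
- **T3.** *If $|X|>m$ and $X$ has a target, there is a type of size $|X|$ such that every marker $W$ of this type satisfies (a) or (b):*
  - *(a) $h_Z(W)>h_Z(X)$ and $h_Z(W)\ge0$;*
  - *(b) $f(W)>f(X)$ and $c(W)\le c(Z)$.*

**Lemma 4.** *On a trap, with probability $1-O(1/b)$, all sets stored during the first $T$ iterations are shallow.*

*Proof.* Let $N_i$ be the number of plain members of $P_i$. Put $\Lambda=n/(4b)$, $t_1=2b^5$ and $t_2=b^{17}$. Stop the run after $T$ iterations, or as soon as one of the following events occurs.

- **E1.** A non-filler is flipped in the first $t_1$ iterations, or a target in the first $t_2$.
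- **E2.** After some iteration $t\ge b^5$, we have $N_i<\min\{t/(4b^4),\Lambda^i\}$ for some $i\le b$.
- **E3.** One of $Z_1,\dots,Z_b$ is undefined after iteration $t_1$.
- **E4.** For some type, no marker has been generated by iteration $t_2$.
- **E5.** One iteration flips more than $m$ targets.
- **E6.** An iteration after $t_2$ selects a parent of size greater than $m$ that has a target, and flips a target.

*Invariants.* Until an event occurs, all offspring and stored sets are shallow, and all references lie in $\mathcal Z$. We see this by induction. During the first $t_1$ iterations everything stored is plain, by T1. Afterwards all references are defined, so each feasible offspring is tested against a reference of the preceding size. By T1, replacements of references lie in $\mathcal Z$, and the local search inserts only plain sets.

Offspring have no targets up to iteration $t_2$. Later, either no target is flipped, or the parent has at most $m$ targets and at most $m$ are flipped. So offspring remain shallow. It now suffices to show that each event stops the run with probability $O(1/b)$.

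*Selecting plain sets.* Two distinct plain members of $P_i$ have different scores. If the reference is plain, the score has the form $(x+\nu)/(y+\nu)$ with fixed $x<y$. If it is not plain, the score is $(C-1)\nu$ plus a constant. Together with T2, this shows that a plain member is either outside $S$ or the only element of $S$.

Members of $P_i$ have distinct objective values, so F3 gives $|P_i|\le N_i+b$. Each plain member of $P_i$ is therefore selected with probability at least

$$\frac1{2(b+1)|P_i|}\ge\frac1{2(b+1)^2N_i}. \tag{11}$$

By F2, a new feasible plain offspring is always inserted, and $N_i$ never decreases.

*Events E1 and E5.* There are at most $4b^{18}$ non-fillers. Hence E1 has probability at most $4b^{18}t_1/n+m^2t_2/n=O(1/b)$. Event E5 has probability at most $T(m^2/n)^m=O(1/b)$.

*Event E2.* Suppose that $N_{i-1}\ge1$ and $N_i\le\Lambda N_{i-1}$, where $1\le i\le b$. There are at least $N_{i-1}n/2$ ways to add a filler to a plain member of $P_{i-1}$. At most $bN_i\le N_{i-1}n/4$ of them produce a set that is already stored. By Eq. (11), the next iteration increases $N_i$ with probability at least

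$$\frac{N_{i-1}n}{4}\cdot\frac1{2(b+1)^2N_{i-1}}\cdot\frac1{en}\ge b^{-3}.$$

Fix $t\ge b^5$ and let $y_i=\min\{t/(4b^4),\Lambda^i\}$. Then $y_0=N_0=1$ and $y_i\le\Lambda y_{i-1}$. Split the first $t$ iterations into $b$ consecutive windows, each of length at least $t/(2b)$.

If $N_{i-1}\ge y_{i-1}$ at the start of window $i$, the bound above applies throughout that window for as long as $N_i<y_i$. Compare the number of increases with a binomial variable of mean at least $t/(2b^4)\ge2y_i$. By the Chernoff bound, the probability that the run completes the window with $N_i<y_i$ is at most $e^{-t/(16b^4)}$. Summing over $i$ and $t$ bounds the probability of E2 by $O(b^5e^{-b/16})$.

*Events E3 and E4.* After iteration $b^5$, every $P_i$ with $i\le b$ has a plain member. Each later iteration copies a member of a given $P_i$ with probability at least $1/(3(b+1))$, and this defines $Z_i$ if necessary.

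To generate a marker of a given type, it suffices to select a plain set of the right size and flip exactly one item from each required family. By Eq. (11), this has probability at least $b^{-12}/(6(b+1)^2)\ge b^{-15}$. Thus E3 and E4 each have probability at most $7b\,e^{-\Omega(b^2)}$.

*Event E6.* Consider an iteration $t>t_2$ and a member $X\in P_i$ with $i>m$ that has a target. We show that $X\notin S$. Some marker $W$ of the type given by T3 has been generated, so some $W'\in P_i$ weakly dominates $W$.

In case (a), Lemma 3 gives $h_Z(W')>h_Z(X)$. In case (b), we have $f(W')>f(X)$. As $W'$ does not dominate $X$, it follows that $c(X)<c(W')\le c(Z)$. Both sets fall in the second case of Eq. (5), and again $h_Z(W')>h_Z(X)$.

The set $P_i\setminus S$ therefore contains $X$ and all but at most one of the plain members. It has at least $N_i$ elements, at most $b$ of which have targets. Since $\Lambda^m\ge T$ and E2 has not occurred, $N_i\ge(t-1)/(4b^4)$. So iteration $t$ selects a parent as in E6 with probability at most $4b^5/(t-1)$. Independently of the parent, it flips a target with probability at most $m^2/n$. The probability of E6 is at most

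$$\sum_{t=2}^{T}\frac{4b^5}{t-1}\cdot\frac{m^2}{n}=O\!\left(\frac{b^5m^3}{n}\right)=O(1/b).\qquad\square$$

### 5.3 Lower Bounds for a Fixed Budget

In the remaining proofs we compute values and costs at $\eta=0$. Only finitely many strict inequalities are used, and all displayed denominators are positive at $\eta=0$. These inequalities therefore persist for small $\eta>0$. We say that $X$ *passes* if $h_Z(X)\ge\rho(Z)$.

**Theorem 3.** *Fix $\alpha\in(0,1]$ and $\delta>0$. For infinitely many $n$, there is an instance satisfying Assumption 1, with $\alpha_f=\alpha$ and a submodular cost $c=\hat c$, on which the following holds. With probability $1-o(1)$, FPOMC stores no set of value at least $(\theta_\alpha+\delta)F$ during its first $2^{n^{1/72}}$ iterations.*

*Proof.* We show that Instance I is a trap, with $\mathcal Z$ the family of feasible plain sets. Let $(Z,X)$ be a pair with $|X|=|Z|+1$.

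(1) Suppose that $|Z|<r$. If $u\in X$, then $X=\{u\}$ and $Z=\emptyset$, so $h_Z(X)=\theta/B<\mu$. Otherwise

$$h_Z(X)=(1-\ell(Z))\,\frac{\mu+(1-\mu)q(X)}{1+(m-1)s(X)}.$$

By Eq. (8), plain sets score $\mu(1-\ell(Z))$ and all others score strictly less. This gives T2, and T3(a) with plain markers. It also shows that only plain sets can pass.

(2) Suppose that $|Z|\ge r$. Then $u\notin X$ and

$$h_Z(X)=\frac{(1-\theta)\,q(X)}{1+(m-1)s(X)}.$$

This is zero exactly for plain $X$, which gives T2. By Eq. (7), it is at most $(1-\theta)\lambda$, strictly so if $X$ has a target. In the latter case, a set of size $|X|$ made of one decoy and fillers is feasible and scores $(1-\theta)\lambda$. This gives T3(a). For large $m$, Eq. (10) yields

$$\rho(Z)\ge h_Z(Z+u)=\frac{\theta/\alpha}{B-(1-\varepsilon)|Z|}\ge\frac{\theta/\alpha}{B-(1-\varepsilon)r}>(1-\theta)\lambda.$$

Hence no $X$ passes.

In both cases only plain sets pass. For $Z\in\mathcal Z$, the set $\mathrm{LS}(Z)$ is shallow and attains $\rho(Z)$, so it is plain or infeasible. This proves T1, also for plain pairs whose sizes differ by more than one.

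Every feasible shallow set has value at most $\theta+2/m+\eta=1-e^{-\alpha\beta}+o(1)$, while $F\ge1-o(1)$. Take $\beta$ close enough to $\beta_\alpha$ and apply Lemma 4. □

**Corollary 1.** *For each $\alpha\in(0,1]$, the largest constant ratio relative to $F$ that FPOMC guarantees in polynomial expected time, over all instances with $\alpha_f=\alpha$ that satisfy Assumption 1, is exactly $\theta_\alpha$.*

Instance I makes the marginal cost of the blocker fall as the solution grows. A linear cost cannot do this. In Instance II, the local search instead takes a leader, which uses just enough budget to exclude the blocker.

**Theorem 4.** *Fix $\alpha\in(0,1]$ and $\delta>0$. For infinitely many $n$, there is an instance satisfying Assumption 1, with $\alpha_f=\alpha$ and a linear cost $c=\hat c$, on which the following holds. With probability $1-o(1)$, FPOMC stores no set of value at least $\bar\theta_\alpha+\delta$ times the optimum during its first $2^{n^{1/72}}$ iterations.*

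*Proof.* Use Instance II. Call a set *led* if it consists of one leader and fillers, and let $\mathcal Z$ consist of the feasible plain sets and the feasible led sets. Call the leaders, the stand-ins and the blocker *large*. Let $d(X)$ be the sum of $w(v)-1$ over the large items of $X$. Every feasible set has $p(X)\le\theta$. Let $(Z,X)$ be a pair with $|X|=|Z|+1$.

(1) Suppose that $Z$ is plain. Plain sets score zero and all others score more, which gives T2. Moreover,

$$h_Z(X)\le\frac{p(X)+q(X)}{1+d(X)+(m-1)s(X)}. \tag{12}$$

We have $p(X)\le(\theta/a)(1+d(X))$, with equality only if the large items of $X$ are exactly one leader. This is immediate if $X$ has no large item, a single stand-in or a single leader. In every other case $1+d(X)>a$.

Since $\mu\le\theta/a$, Eqs. (8) and (12) give $h_Z(X)\le\theta/a$, with equality exactly for led sets. Adding a leader shows that $\rho(Z)\ge\theta/a$, so only led sets can pass. Plain sets of any larger size also score zero and do not pass.

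Now let $X$ have a target. If it also has a leader or the blocker, the led sets of size $|X|$ are feasible and give T3(a). Otherwise $p(X)\le\lambda d(X)$, because $\theta/2\le\lambda(a-3)$ for large $m$. Eqs. (7) and (12) then give $h_Z(X)<\lambda$. A set of size $|X|$ made of one decoy and fillers is feasible and scores $\lambda$, which gives T3(a).

(2) Suppose that $Z$ is led. If $X$ has neither a leader nor the blocker, then $f(X)\le\theta/2+2/m<f(Z)$, so $h_Z(X)<0$. Otherwise $p(X)=\theta$ and $c(X)-c(Z)\ge1+(m-1)s(X)$. By Eq. (7), $h_Z(X)\le(1-\theta)\lambda$, strictly if $X$ has a target.

Because $\theta>\bar\theta_\alpha$, for large $m$ we have

$$\rho(Z)\ge h_Z(Z+u)=\frac{\theta/\alpha}{b-a+3}>(1-\theta)\lambda.$$

So no $X$ passes, and $\mathrm{LS}(Z)$ is infeasible. Together with case (1), this proves T1.

A plain set of size $|Z|+1$ is cheaper than $Z$, and its value is below that of $Z$ and of every non-plain set. For large $C$ it scores less than every non-plain $X$. This gives T2.

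For T3, let $X$ have a target. We choose markers $W$ of size $|X|$ as follows.

- If $X$ has a leader or the blocker, let $W$ consist of one leader, one decoy and fillers. It is feasible because $X$ is, and it scores $(1-\theta)\lambda$. This gives (a).
- If $X$ has a stand-in but neither a leader nor the blocker, let $W$ be led. It is cheaper than $X$. Also $f(W)=f(Z)$ for every $\eta$, so $h_Z(W)=0>h_Z(X)$. This gives (a).
- If $X$ has no large item, let $W$ consist of one stand-in and fillers. Then $c(W)=c(Z)-1$ and $f(W)=\theta/2>2/m\ge f(X)$. This gives (b).

Thus Instance II is a trap. Feasible shallow sets have value at most $\theta+o(1)$, while the optimum is at least $1-o(1)$. Take $\theta$ close enough to $\bar\theta_\alpha$ and apply Lemma 4. □

For $\alpha=1$ the ceiling is $\bar\theta_1=(3-\sqrt5)/2<0.382$, below the greedy guarantee $0.427$. For small $\alpha$, Lemma 2 and Proposition 1 show that the greedy guarantee is larger by a factor $\Omega(1/\alpha)$.

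### 5.4 A Lower Bound for a Budget Decrease

For a fixed budget it is harmless to assume that every item is affordable, since the others can be removed in advance. This preprocessing is not available for a decrease that is not known in advance.

In the next theorem, FPOMC continues after the change with the same ground set and reference points. Stored sets that have become infeasible may be either kept or deleted.

**Theorem 5.** *For infinitely many $n$, there are a submodular objective, a linear cost $c=\hat c$ with item costs at least $1$, and budgets $B$ and $B'=B-1/4$ with the following properties. Assumption 1 holds for $B$, and exactly one item costs more than $B'$. If the budget drops to $B'$ after a given iteration $t_0\in[n^2,2^{n^{1/72}}]$, then with probability $1-o(1)$:*

1. *just before the change, FPOMC stores an optimal solution for $B$;*
2. *from the change until iteration $2^{n^{1/72}}$, every stored set that is feasible for $B'$ has value $O(n^{-1/72})$ times the optimum for $B'$.*

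*Proof.* Use Instance III, and let $\mathcal Z$ consist of $\{u\}$ and the feasible plain sets. Let $(Z,X)$ be a pair.

Suppose that $Z$ is plain. Then $\rho(Z)\ge h_Z(Z+u)=1/B>\lambda$. Plain sets score zero. A non-plain $X\ne\{u\}$ scores $q(X)/(1+(m-1)s(X))\in(0,\lambda]$. So only $\{u\}$ can pass, and $\mathrm{LS}(\{u\})$ is infeasible. This gives T1 and T2. By Eq. (7), markers with one decoy give T3(a).

Suppose that $Z=\{u\}$. Then $|X|=2$, so T3 is vacuous. The set $X$ has smaller value and smaller cost than $Z$, so it does not pass. Plain sets have the smallest values and hence the smallest scores. This gives T1 and T2.

Thus the instance is a trap. The only set whose feasibility changes is $\{u\}$, which is not plain and weakly dominates no marker. The proof of Lemma 4 is therefore unaffected if $\{u\}$ is rejected or deleted from some iteration on.

Shallow sets that are feasible for $B'$ have value at most $2/m+\eta=O(n^{-1/72})$. The set $G$ is feasible for $B'$ and has value at least $1/2-1/m$. This proves the second claim.

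Finally, $\{u\}$ attains the maximum value $1+\eta$ of $f$. Each iteration before the change generates it with probability at least $1/(en(b+1))$, so it is found within $n^2$ iterations with probability $1-o(1)$. □

Theorem 5 does not contradict the statement of Bian *et al.* [2021] on decreases if Assumption 1 is imposed on the new budget too. It shows that the statement fails without that restriction. Removing $u$ from the ground set at the moment of the change would not rescue immediate adaptation, because the population at that moment already lacks a good solution for $B'$.

## 6 Conclusion

Under the assumptions and benchmark of its original analysis, the polynomial-time guarantee of FPOMC can be raised from $(\alpha/2)(1-e^{-\alpha})$ to $\theta_\alpha$ and no further. For linear costs its ratio lies in $[\theta_\alpha,\bar\theta_\alpha]$, and we have not determined the exact value in this interval. A decrease that makes a single item unaffordable can destroy every constant guarantee.

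These lower bounds concern FPOMC, not the problem itself, and we did not optimize the exponent $1/72$. All three instances exploit the fact that the local search ranks items that do not fit. The exact ratio of a variant that ranks only feasible additions is left open.

## References

[Baliga *et al.*, 2026] K. Baliga, A. Xie, and A. Byju. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly $\beta^\star\approx0.42944$. arXiv:2611.13575, 2026.

[Bian *et al.*, 2020] C. Bian, C. Feng, C. Qian, and Y. Yu. An efficient evolutionary algorithm for subset selection with general cost constraints. In *AAAI*, pages 3267–3274, 2020.

[Bian *et al.*, 2021] C. Bian, C. Qian, F. Neumann, and Y. Yu. Fast Pareto optimization for subset selection with dynamic cost constraints. In *IJCAI*, 2021.

[Feldman *et al.*, 2023] M. Feldman, Z. Nutov, and E. Shoham. Practical budgeted submodular maximization. *Algorithmica*, 85, 2023. arXiv:2007.04937.

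[Horoba and Neumann, 2008] C. Horoba and F. Neumann. Benefits and drawbacks for the use of ε-dominance in evolutionary multi-objective optimization. In *GECCO*, 2008.

[Khuller *et al.*, 1999] S. Khuller, A. Moss, and J. Naor. The budgeted maximum coverage problem. *Information Processing Letters*, 70(1):39–45, 1999.

[Liu and Qian, 2024] D.-X. Liu and C. Qian. Biased Pareto optimization for subset selection with dynamic cost constraints. arXiv:2406.12383, 2024.

[Liu and Qian, 2025] D.-X. Liu and C. Qian. Improved theoretically-grounded evolutionary algorithms for subset selection with a linear cost constraint. In *ICML*, pages 39275–39294, 2025.

[Qian *et al.*, 2017] C. Qian, J.-C. Shi, Y. Yu, and K. Tang. On subset selection with general cost constraints. In *IJCAI*, pages 2613–2619, 2017.

[Roostapour *et al.*, 2019] V. Roostapour, A. Neumann, F. Neumann, and T. Friedrich. Pareto optimization for subset selection with dynamic cost constraints. In *AAAI*, pages 2354–2361, 2019.

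[Wolsey, 1982] L. A. Wolsey. Maximising real-valued submodular functions: Primal and dual heuristics for location problems. *Mathematics of Operations Research*, 7(3):410–425, 1982.

[Zhang and Vorobeychik, 2016] H. Zhang and Y. Vorobeychik. Submodular optimization with routing constraints. In *AAAI*, pages 819–826, 2016.

[Zhu *et al.*, 2024] Y. Zhu, S. Basu, and A. Pavan. Improved evolutionary algorithms for submodular maximization with cost constraints. In *IJCAI*, pages 7082–7090, 2024.
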